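\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\title{\bf\Large A short proof of the asymptotic independence of exceedances and partial sums of i.i.d.\ random variables with finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} Li and Tan proved that, for i.i.d.\ random variables with finite variance in a maximum domain of attraction (of index $\alpha>2$ in the Fr\'echet case), the point process of exceedances is asymptotically Poisson and asymptotically independent of the partial sum. We derive this theorem from one coupling: an observation is exchanged with an independent copy whenever either of the two exceeds the level. The only estimate needed for independence is a one-line variance bound. The proof does not distinguish the extreme value types and also covers $\alpha=2$ when the variance is finite. The results for several levels and for extreme order statistics, and their almost sure version, are obtained under the same assumptions.
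\end{quote}

\section{Introduction}

The sum of a sample with finite variance is hardly affected by its few largest terms, so one expects the sum and the extremes to become independent. Let $\{X_n,n\ge1\}$ be independent and identically distributed (i.i.d.) with distribution function $F$, mean $0$ and variance $1$. Write $S_n=X_1+\cdots+X_n$ and $M_n=\max_{i\le n}X_i$. The distribution $F$ lies in a maximum domain of attraction if
\begin{equation}\label{mda}
\lim_{n\to\infty}P\big(a_n(M_n-b_n)\le x\big)=G(x),\qquad x\in\mathbb R,
\end{equation}
for some $a_n>0$, $b_n\in\mathbb R$ and a distribution function $G$ of Gumbel, Fr\'echet or Weibull type. In this setting Chow and Teugels (1979) obtained
\begin{equation}\label{ct}
\lim_{n\to\infty}P\Big(a_n(M_n-b_n)\le x,\ \frac{S_n}{\sqrt n}\le y\Big)=G(x)\Phi(y),
\end{equation}
where $\Phi$ is the standard normal distribution function. Kasahara (1984) approached sums and maxima through point processes. Mixing sequences were treated by Anderson and Turkman (1991) and Hsing (1995a), general rare values by Hsing (1995b), and exceedances of Gaussian sequences by Hu et al.\ (2009).

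Li and Tan (2023, Theorem 2.1) replaced the maximum in (\ref{ct}) by the point process of exceedances $N_n$, assuming $\alpha>2$ in the Fr\'echet case. They deduced limit theorems for extreme order statistics, including an almost sure version that extends Peng et al.\ (2009). Their proof has three parts:
\begin{itemize}
\item[(a)] a first moment estimate, obtained by integration by parts and a tail analysis of each extreme value type;
\item[(b)] the asymptotic independence of $S_n$ and the maxima over intervals, for which they refer to the argument of Anderson and Turkman;
\item[(c)] an application of Kallenberg's convergence criterion to an auxiliary sequence.
\end{itemize}

Other methods are available. A joint form of Kallenberg's criterion due to Heiny and Kleemann (2023, Theorem 2.9) can take the place of (a) and (c), but leaves (b) to be proved. Shi (2026) gives a general scheme for statements such as (b). It uses Bonferroni's inequalities and one independent proxy for the sum for each finite set of exceedances, with errors controlled both conditionally and unconditionally. One can also follow the transform method of Chow and Teugels. This means factorizing the mixed Fourier--Laplace transform of $(S_n/\sqrt n,N_n)$, expanding each factor with its cross term up to an error $o(1/n)$, and applying a continuity theorem for such transforms.

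In this paper we construct a single random variable $T_n$ that has \emph{exactly} the law of $S_n$, is \emph{exactly} independent of all the exceedances, and satisfies $E(S_n-T_n)^2=o(n)$. The theorem then follows from the two classical marginal limits and Slutsky's lemma. No tail analysis, conditioning, inclusion--exclusion or joint transform is needed, and (\ref{ct}) is a consequence of the argument rather than an input. The whole proof consists of Lemma 2.6 and the two paragraphs after it.

The strategy of comparing the sum with an independent proxy is well established; see Shi (2026) and the references there. Exchanging two independent copies on a symmetric set is also a familiar device, for example in disagreement percolation (van den Berg 1993). Li and Tan use an independent copy as well, but they substitute it for the whole sample according to the value of $S_n$. Our contribution is the coordinatewise exchange at the exceedances, which we have not seen applied to this problem.

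\section{The weak limit theorems}

Throughout, $\{X_n,n\ge1\}$ is i.i.d.\ with $E(X_1)=0$ and $E(X_1^2)=1$. We write $I(\cdot)$ for an indicator and $v\vee w=\max(v,w)$. Under (\ref{mda}), put $u_n(x)=a_n^{-1}x+b_n$. The point process of exceedances of $u_n(x)$ is
$$
N_n(B)=\sum_{i=1}^n I\big(X_i>u_n(x),\ i/n\in B\big).
$$
We regard point processes on $(0,1]$ as finite measures on $[0,1]$, with the weak topology. Convergence in this sense implies convergence in the vague topology on $(0,1]$, and it also controls the total mass.

\medskip
\textbf{Theorem 2.1}. {\sl Assume (\ref{mda}), and fix $x$ such that $\tau=-\log G(x)$ is finite. Then
$$
\Big(N_n,\frac{S_n}{\sqrt n}\Big)\stackrel{d}{\to}(N,Z),
$$
where $N$ is a Poisson process on $(0,1]$ with intensity $\tau$, and $Z$ is a standard normal variable independent of $N$.}

\medskip
\textbf{Remark 2.2}. {\sl (i) Finiteness of $\tau$ is needed for $N$ to be defined. By the continuous mapping theorem, the conclusion gives
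$$
P\Big(\bigcap_{j=1}^k\{N_n(B_j)=l_j\},\ \frac{S_n}{\sqrt n}\le y\Big)\to
\Phi(y)\prod_{j=1}^k e^{-\tau|B_j|}\frac{(\tau|B_j|)^{l_j}}{l_j!}
$$
for disjoint Borel sets $B_j\subset(0,1]$ with $|\partial B_j|=0$, where $|\cdot|$ is Lebesgue measure. This is the form of asymptotic independence proved by Li and Tan.

(ii) The Fr\'echet case $\alpha=2$, which their Remark 2.2 excludes, is allowed here provided the variance is finite. An example is a standardized law that is bounded below and has $1-F(t)\sim c\,(t\log t)^{-2}$.}

\medskip
For several levels, take $x_1\ge\cdots\ge x_s$ and let $N_n^{(j)}$ be the point process of exceedances of $u_n(x_j)$. If $G(x_s)>0$, put $\tau_0=0$ and $\tau_j=-\log G(x_j)$. Let $\Pi_1,\dots,\Pi_s$ be independent Poisson processes on $(0,1]$ with intensities $\tau_j-\tau_{j-1}$, and set $N^{(j)}=\Pi_1+\cdots+\Pi_j$. Equivalently, $N^{(s)}$ is Poisson with intensity $\tau_s$, and $N^{(s-1)},\dots,N^{(1)}$ arise from it by successive independent thinnings.

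\medskip
\textbf{Theorem 2.3}. {\sl Assume (\ref{mda}), and let $x_1\ge\cdots\ge x_s$ with $G(x_s)>0$. Then
$$
\Big(N_n^{(1)},\dots,N_n^{(s)},\frac{S_n}{\sqrt n}\Big)\stackrel{d}{\to}\big(N^{(1)},\dots,N^{(s)},Z\big),
$$
where $Z$ is standard normal and independent of $(N^{(1)},\dots,N^{(s)})$.}

\medskip
Let $M_n^{(k)}$ be the $k$-th largest of $X_1,\dots,X_n$, with $M_n^{(k)}=-\infty$ for $k>n$. Fix positive integers $k_1,\dots,k_s$ and real numbers $x_1\ge\cdots\ge x_s$. The $k_j$ may come in any order, so ordering the $x_j$ is no restriction. Define
\begin{equation}\label{AH}
A_n=\bigcap_{j=1}^s\big\{a_n(M_n^{(k_j)}-b_n)\le x_j\big\},\qquad
H=G(x_s)\sum\prod_{j=1}^s\frac{(\tau_j-\tau_{j-1})^{r_j}}{r_j!}.
\end{equation}
The sum runs over the integers $r_1,\dots,r_s\ge0$ with $r_1+\cdots+r_j<k_j$ for every $j$. If $G(x_s)=0$, we set $H=0$.

\medskip
\textbf{Corollary 2.4}. {\sl Assume (\ref{mda}). For every $y\in\mathbb R$,
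$$
\lim_{n\to\infty}P\Big(A_n,\ \frac{S_n}{\sqrt n}\le y\Big)=H\Phi(y).
$$
In particular, for $s=1$, $k_1=k$ and $x_1=x$ with $G(x)>0$, the limit is $G(x)\sum_{r=0}^{k-1}\frac{(-\log G(x))^r}{r!}\,\Phi(y)$.}

\medskip
Theorem 2.3 and Corollary 2.4 contain Theorems 2.3--2.5 of Li and Tan (2023). The independence itself requires neither (\ref{mda}) nor a bounded expected number of exceedances. To state this, let
$$
\mathcal E_n(u)=\sigma(X_1\vee u,\dots,X_n\vee u).
$$
This $\sigma$-field records the times and the sizes of all exceedances of $u$.

\medskip
\textbf{Theorem 2.5}. {\sl For any real sequence $u_n$ with $P(X_1>u_n)\to0$,
$$
\sup_{A\in\mathcal E_n(u_n)}\ \sup_{y\in\mathbb R}\ \Big|P\Big(A,\ \frac{S_n}{\sqrt n}\le y\Big)-P(A)\Phi(y)\Big|\to0.
$$}

All these results rest on one lemma. Enlarging the probability space if necessary, let $\{Y_n,n\ge1\}$ be an independent copy of $\{X_n,n\ge1\}$.

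\medskip
\textbf{Lemma 2.6}. {\sl For every $n\ge1$ and $u\in\mathbb R$ there is a random variable $T_n$ that has the same law as $S_n$, is independent of $\mathcal E_n(u)$, and satisfies
\begin{equation}\label{key}
\frac1nE(S_n-T_n)^2\le\delta(u):=2E\big[(1+X_1^2)I(X_1>u)\big].
\end{equation}}

\textbf{Proof:} Define
$$
(X_i',Y_i')=\begin{cases}(Y_i,X_i),& X_i\vee Y_i>u,\\ (X_i,Y_i),& X_i\vee Y_i\le u,\end{cases}
\qquad\qquad T_n=\sum_{i=1}^nX_i'.
$$
The reflection $(v,w)\mapsto(w,v)$ preserves both the law of $(X_i,Y_i)$ and the set $\{v\vee w>u\}$ on which it is applied. Hence $(X_i',Y_i')$ has the same law as $(X_i,Y_i)$. Different pairs are independent, so $(X_i')_{i\le n}$ and $(Y_i')_{i\le n}$ are again two independent i.i.d.\ samples from $F$. Thus $T_n$ has the law of $S_n$ and is independent of $(Y_i')_{i\le n}$.

Next, $X_i\vee u=Y_i'\vee u$: if the pair was exchanged then $Y_i'=X_i$, and otherwise both sides equal $u$. So $T_n$ is independent of $\mathcal E_n(u)$.

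Finally, the differences $X_i-X_i'$ are i.i.d.\ with mean $0$. Therefore
$$
\frac1nE(S_n-T_n)^2=E\big[(X_1-Y_1)^2I(X_1\vee Y_1>u)\big]\le2E\big[(X_1-Y_1)^2I(X_1>u)\big]=\delta(u).\quad\Box
$$

\textbf{Proof of Theorem 2.1:} We first recall why $N_n\stackrel d\to N$. Put $p_n=P(X_1>u_n(x))$. By (\ref{mda}), $(1-p_n)^n\to e^{-\tau}$, so $p_n\to0$ and $np_n\to\tau$. For continuous $f\ge0$ on $[0,1]$, taking logarithms and using $np_n^2\to0$ gives
$$
Ee^{-\int f\,dN_n}=\prod_{i=1}^n\Big(1-p_n\big(1-e^{-f(i/n)}\big)\Big)\to\exp\Big(-\tau\int_0^1\big(1-e^{-f(t)}\big)dt\Big)=Ee^{-\int f\,dN}.
$$
On a compact metric space, convergence of these Laplace functionals for all continuous $f\ge0$ is equivalent to convergence in distribution of the point processes (Resnick 1987, Proposition 3.19).

Now take $T_n$ from Lemma 2.6 with $u=u_n(x)$. It is independent of $N_n$, and $T_n/\sqrt n\stackrel d\to Z$ by the central limit theorem. Hence $(N_n,T_n/\sqrt n)\stackrel d\to(N,Z)$ with $N$ and $Z$ independent. Since $1+X_1^2$ is integrable and $p_n\to0$, we have $\delta(u_n(x))\to0$. By (\ref{key}), $(S_n-T_n)/\sqrt n\to0$ in probability, and Slutsky's lemma (Billingsley 1999, Theorem 3.1) allows us to replace $T_n$ by $S_n$. \hfill$\Box$

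\medskip
\textbf{Proof of Theorem 2.3:} Put $\Pi_{n,j}=N_n^{(j)}-N_n^{(j-1)}$, with $N_n^{(0)}=0$. Each index $i$ contributes a point to at most one of these processes. It contributes to the $j$-th with a probability $q_{n,j}$ satisfying $nq_{n,j}\to\tau_j-\tau_{j-1}$. For continuous $f_1,\dots,f_s\ge0$ on $[0,1]$ we get, as above,
$$
Ee^{-\sum_j\int f_j\,d\Pi_{n,j}}=\prod_{i=1}^n\Big(1-\sum_{j=1}^sq_{n,j}\big(1-e^{-f_j(i/n)}\big)\Big)\to\prod_{j=1}^sEe^{-\int f_j\,d\Pi_j}.
$$
The Laplace functional criterion on $[0,1]\times\{1,\dots,s\}$ gives $(\Pi_{n,j})_{j\le s}\stackrel d\to(\Pi_j)_{j\le s}$, and hence $(N_n^{(j)})_{j\le s}\stackrel d\to(N^{(j)})_{j\le s}$. All the $N_n^{(j)}$ are $\mathcal E_n(u_n(x_s))$-measurable. So the second paragraph of the preceding proof applies to this vector, with $u=u_n(x_s)$. \hfill$\Box$

\medskip
\textbf{Proof of Corollary 2.4:} We have $A_n=\bigcap_j\{N_n^{(j)}((0,1])<k_j\}$. If $G(x_s)>0$, summing over the values $r_j$ of the independent Poisson variables $\Pi_j((0,1])$ shows that $H=P(\bigcap_j\{N^{(j)}((0,1])<k_j\})$. The claim then follows from Theorem 2.3.

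If $G(x_s)=0$, then $A_n\subset\{M_n^{(k_s)}\le u_n(x)\}$ for every $x$ with $G(x)>0$. Hence
\begin{equation}\label{zero}
\limsup_{n\to\infty}P(A_n)\le G(x)\sum_{r=0}^{k_s-1}\frac{(-\log G(x))^r}{r!}.
\end{equation}
As $G$ is continuous, we may let $G(x)\downarrow0$, and the right side tends to $0$. \hfill$\Box$

\medskip
\textbf{Proof of Theorem 2.5:} Take $T_n$ from Lemma 2.6 with $u=u_n$. For $A\in\mathcal E_n(u_n)$ and $\varepsilon>0$, independence and Chebyshev's inequality give
\begin{align*}
P(A)P\Big(\frac{T_n}{\sqrt n}\le y-\varepsilon\Big)-\frac{\delta(u_n)}{\varepsilon^2}
&\le P\Big(A,\ \frac{S_n}{\sqrt n}\le y\Big)\\
&\le P(A)P\Big(\frac{T_n}{\sqrt n}\le y+\varepsilon\Big)+\frac{\delta(u_n)}{\varepsilon^2}.
\end{align*}
The distribution function of $T_n/\sqrt n$ converges to $\Phi$, uniformly because $\Phi$ is continuous. Also $\delta(u_n)\to0$ and $|\Phi(y\pm\varepsilon)-\Phi(y)|\le\varepsilon$. So the upper limit of the supremum is at most $\varepsilon$, which is arbitrary. \hfill$\Box$

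\section{The almost sure limit theorem}

For completeness, we deduce the logarithmic average version of Corollary 2.4, which contains both assertions of Theorem 3.1 of Li and Tan (2023). This step follows the standard method of Lacey and Philipp (1990); see also Berkes and Cs\'aki (2001).

\medskip
\textbf{Theorem 3.1}. {\sl Let $\{X_n,n\ge1\}$ be i.i.d.\ with mean $0$ and variance $1$, assume (\ref{mda}), and let $A_n$ and $H$ be as in (\ref{AH}). For every $y\in\mathbb R$,
$$
\lim_{L\to\infty}\frac1{\log L}\sum_{n=1}^L\frac1nI\Big(A_n,\ \frac{S_n}{\sqrt n}\le y\Big)=H\Phi(y)\quad a.s.
$$}

\textbf{Lemma 3.2}. {\sl Let $\xi_n$ be random variables with values in $[0,1]$ such that $|Cov(\xi_m,\xi_n)|\le C\sqrt{m/n}$ for some $C$ and all $m\le n$. Put $V_L=\sum_{n\le L}(\xi_n-E\xi_n)/n$. Then $V_L/\log L\to0$ a.s.}

\medskip
\textbf{Proof:} We have
$$
EV_L^2\le2C\sum_{n\le L}n^{-3/2}\sum_{m\le n}m^{-1/2}\le4C(1+\log L).
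$$
For $L_r=2^{r^2}$ this gives $\sum_{r\ge1}E(V_{L_r}/\log L_r)^2<\infty$, so $V_{L_r}/\log L_r\to0$ a.s. For $L_r\le L\le L_{r+1}$ we have $|V_L-V_{L_r}|\le\log(L_{r+1}/L_r)=o(\log L_r)$. \hfill$\Box$

\medskip
\textbf{Proof of Theorem 3.1:} Suppose first that $G(x_s)>0$, so that $p_n=P(X_1>u_n(x_s))=O(1/n)$. Let $g:\mathbb R\to[0,1]$ be Lipschitz with constant $K$, and put $\xi_n=I(A_n)g(S_n/\sqrt n)$.

For $m\le n$, let $A_{m,n}$ be the event that, for each $j$, fewer than $k_j$ of $X_{m+1},\dots,X_n$ exceed $u_n(x_j)$. The variable $\xi_{m,n}=I(A_{m,n})g((S_n-S_m)/\sqrt n)$ is independent of $\xi_m$. Moreover, $I(A_{m,n})=I(A_n)$ unless one of $X_1,\dots,X_m$ exceeds $u_n(x_s)$. Hence
$$
|Cov(\xi_m,\xi_n)|\le E|\xi_n-\xi_{m,n}|\le mp_n+K\frac{E|S_m|}{\sqrt n}\le C\sqrt{\frac mn}.
$$
By Theorem 2.3, $E\xi_n\to H\,Eg(Z)$. Lemma 3.2 now yields
\begin{equation}\label{lip}
\frac1{\log L}\sum_{n=1}^L\frac1nI(A_n)\,g\Big(\frac{S_n}{\sqrt n}\Big)\to H\,Eg(Z)\quad a.s.
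\end{equation}
For each integer $r\ge1$, apply (\ref{lip}) to Lipschitz functions $g_r^-$ and $g_r^+$ with
$$
I(t\le y-1/r)\le g_r^-(t)\le I(t\le y)\le g_r^+(t)\le I(t\le y+1/r).
$$
Letting $r\to\infty$ proves the claim, since $\Phi$ is continuous.

If $G(x_s)=0$, bound $I(A_n)$ by $I(M_n^{(k_s)}\le u_n(x))$, where $G(x)>0$. By (\ref{lip}) with one level and $g\equiv1$, the upper limit of the logarithmic averages is almost surely at most the right side of (\ref{zero}). Letting $G(x)\downarrow0$ along a sequence finishes the proof. \hfill$\Box$

\end{document}
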